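# Scheduling Local Adaptation in Federated Learning: A Trichotomy for Strongly Convex Clients with a Common Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**—The federated hotspot detection algorithm HFL-LA splits each model into a global and a local sub-model, and opens every round by training the local one alone. We ask whether the timing of these adaptation steps matters when all clients agree on the best global sub-model. We answer for every fixed schedule of local-only, global-only and joint gradient steps. The setting is $L$-smooth, $\mu$-strongly convex losses with exact gradients, full participation, plain averaging and a constant step size. As $\kappa=L/\mu$ grows, the schedules fall into exactly three explicit classes, whose largest safe step sizes have order $1/L$, $\kappa^{-1/4}/L$ and $\kappa^{-1/2}/L$. In the last class the threshold is $(8+o(1))/(WL\sqrt\kappa)$, where $W$ is the Wasserstein distance between the times at which the two sub-models are trained. Just above it, two agreeing clients can converge to a wrong model. Consequently, HFL-LA with two or more joint steps has worst-case round complexity of order $\kappa^{3/2}$, up to the logarithm of the accuracy. Spreading the same adaptation evenly over the round gives $\kappa^{5/4}$, and merging it into the joint steps gives $\kappa$.

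## I. Introduction

Design houses that train lithography hotspot detectors would benefit from each other's layouts but cannot disclose them. Federated learning [1] lets them exchange model updates instead. To accommodate their different design patterns, Lin, Pan, Xu, Chen and Zhuo [2] proposed heterogeneous federated learning with local adaptation (HFL-LA). In each round, a client takes $E_l$ steps on its local sub-model alone and then $E$ joint steps on the whole model. The server averages the global sub-models.

The adaptation phase looks harmless, since it lowers the client's loss without touching anything that is shared. Its position also looks arbitrary: the same steps could come last, or be spread between the joint steps. *Which arrangements of these steps are safe, and what do the others cost?* To separate the effect of the arrangement from that of conflicting optima, we study clients that agree on the optimal global sub-model.

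Earlier work treats particular arrangements. With a common minimizer, ordinary federated averaging converges linearly for any number of client steps [3], [4], although it can have wrong fixed points when the minimizers differ [5], [6]. Local sub-models are trained jointly with the global one in FedPer [7] and before it in FedRep [8]. Pillutla *et al.* [9] analyze these two orders, as FedSim and FedAlt, for nonconvex losses with bounded gradient diversity. Chen *et al.* [10] sharpen the bounds for joint updates. Mishchenko *et al.* [11] assume agreement as we do, and prove convergence when fine-tuning is followed by a single global gradient step. The analyses in [2] and [8]–[11] give sufficient conditions for convergence, and do not determine which step-size restrictions are necessary.

Step order has also been studied directly. Zhu *et al.* [12] compare the losses of simultaneous and sequential block updates over a bounded horizon. Zhang and Zhang [13] show that swapping two step sizes can destabilize temporal-difference learning. To our knowledge, no earlier work classifies federated adaptation schedules or finds their thresholds.

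We work with smooth strongly convex losses, exact gradients, full participation and plain averaging. The schedule is fixed and the condition number $\kappa$ is large. For agreeing clients, our contributions are as follows:

- We attach to each schedule a number $W$, its **mismatch**. If $W>0$, the step-size threshold is $(8+o(1))/(WL\sqrt\kappa)$. We prove linear convergence below it and construct attracting wrong fixed points just above it.
- We prove a **trichotomy**. Only two families of schedules tolerate a step size independent of $\kappa$. Every other schedule with $W=0$ has a threshold of order $\kappa^{-1/4}/L$.
- For **quadratic losses**, a signed version $\gamma$ of the mismatch takes over. If $\gamma\ne0$, the threshold is $(16+o(1))/(|\gamma|L\sqrt\kappa)$, with exponential divergence above it.

Convergence of the two exceptional families follows from known arguments [3], [4], [14], and a routine drift estimate shows that some step size of order $\kappa^{-1/2}/L$ always suffices. The new results are the failure constructions, the sharp constants, the intermediate class and the completeness of the classification. Our wrong fixed points use the interpolation theorem of [15]. The idea of prescribing a closed orbit and fitting a loss to it comes from counterexamples for momentum methods [16].

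## II. Background

### A. Federated Learning with Local Adaptation

There are $N$ clients with weights $p_k>0$ summing to one. Client $k$ holds $w^k=(w_g,w_l^k)$, where the global sub-model $w_g$ is common to all clients at the start of a round. The objective is
$$F(\mathbf w)=\sum_{k=1}^N p_kF_k(w_g,w_l^k),\qquad \mathbf w=(w^1,\dots,w^N).$$
We write $|\cdot|$ for the Euclidean norm and $\|\mathbf w\|^2=\sum_kp_k|w^k|^2$. The projections onto the global and local coordinates are $P$ and $Q=I-P$.

### B. Smooth Strongly Convex Interpolation

Let $0\le\mu<1$. By [15, Theorem 4], finitely many triples $(w_i,y_i,f_i)$ are points, gradients and values of some 1-smooth, $\mu$-strongly convex function if and only if, for all $i,j$,
$$f_i-f_j-\langle y_j,w_i-w_j\rangle\ \ge\ \frac{|y_i-y_j|^2+\mu|w_i-w_j|^2-2\mu\langle y_i-y_j,w_i-w_j\rangle}{2(1-\mu)}.\tag{1}$$
Adding the inequalities for $(i,j)$ and $(j,i)$ gives the standard bound
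$$(1+\mu)\langle y_i-y_j,w_i-w_j\rangle\ge|y_i-y_j|^2+\mu|w_i-w_j|^2.\tag{2}$$

## III. Proposed Framework

### A. Overview

**Definition 1 (Schedule).** A schedule is a list of nonzero pairs $(\alpha_i,\beta_i)\in[0,\infty)^2$, $i=1,\dots,n$, with $a=\sum_i\alpha_i>0$ and $b=\sum_i\beta_i>0$. In a round with step size $\eta>0$, client $k$ starts at $w_1=w^k$ and computes
$$w_{i+1}=w_i-\eta D_iy_i,\qquad y_i=\nabla F_k(w_i),\qquad D_i=\alpha_iP+\beta_iQ.\tag{3}$$
It keeps the local part of $w_{n+1}$. The server averages the global parts with weights $p_k$. The state after $t$ rounds is $\mathbf w_t$.

A step with $\alpha_i=0$ is *local-only*. With exponents denoting repetition, HFL-LA is the schedule $(0,1)^{E_l}(1,1)^E$.

**Problem Formulation 1 (Scheduling of Local Adaptation).** Given a schedule, determine which step sizes are *safe*: the iterates must converge to the optimum from every starting point, for every collection of $L$-smooth, $\mu$-strongly convex losses that agree on the optimal global sub-model.

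### B. Mismatch of a Schedule

We measure time within a round by the amount of global training already done. Step $i$ therefore occurs at time $A_i=\sum_{j<i}\alpha_j$. Put $\hat\alpha_i=\alpha_i/a$ and $\hat\beta_i=\beta_i/b$. The probability measures
$$\pi_g=\sum_i\hat\alpha_i\delta_{A_i},\qquad \pi_l=\sum_i\hat\beta_i\delta_{A_i}$$
record when the global and local sub-models are trained.

**Definition 2 (Mismatch and Lag).** The mismatch $W$ is the 1-Wasserstein distance between $\pi_g$ and $\pi_l$. The lag $\gamma$ is the mean of $\pi_l$ minus the mean of $\pi_g$.

Let $\Delta_j=\sum_{i>j}(\hat\beta_i-\hat\alpha_i)$. On $[A_j,A_j+\alpha_j)$, the tail functions of $\pi_l$ and $\pi_g$ differ by $\Delta_j$. Hence
$$W=\sum_j\alpha_j|\Delta_j|,\qquad \gamma=\sum_j\alpha_j\Delta_j.\tag{4}$$

**Definition 3 (Type).** A schedule has

- **Type I** if $\hat\alpha_i=\hat\beta_i$ for all $i$, or if all steps but the last are local-only;
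- **Type II** if $W=0$ and it does not have Type I;
- **Type III** if $W>0$.

Both kinds of Type I schedule have $W=0$, so every schedule has exactly one type.

## IV. Convergence Analysis

We use the following assumptions.

**Assumption 1.** Every $F_k$ is $L$-smooth and $\mu$-strongly convex. We put $\kappa=L/\mu$.

**Assumption 2.** The minimizers of $F_1,\dots,F_N$ have the same global part.

Let $\mathbf w^*$ be the minimizer of $F$. Throughout, $c,C>0$ and the constants in asymptotic notation depend only on the schedule and on the tolerance $\varepsilon$, where one appears. They do not depend on $\kappa$, $\eta$, the number of clients, the weights or the dimensions. *All proofs are in the Appendix.*

For a client starting at $w$, write $y=\nabla F_k(w)$ and define its update direction
$$\xi=\sum_i(\hat\alpha_iP+\hat\beta_iQ)y_i .$$

**Lemma 1 (Alignment of a client's update).** *Suppose Assumption 1 holds with $L=1$ and $\mu\le1/2$, and that $F_k$ is minimized at $0$. Put*
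$$\Psi=\mu|w|^2+|y|^2,\qquad R=|Qy|+\eta|y|.$$
*For $\eta\le c$,*
$$\langle w,\xi\rangle\ge\Big(1-\mu-C\eta-\frac{\eta W}{8\sqrt\mu}\Big)\Psi-C\eta|w|R.$$

The two parts of $\xi$ average the gradient over different times, which can tilt $\xi$ by an angle of order $\eta W$. Strong convexity only keeps the angle between $w$ and $y$ about $2/\sqrt\kappa$ short of a right angle. The next theorem shows that the lemma describes this competition exactly.

**Theorem 1 (Trichotomy).** *Fix a schedule and $\varepsilon\in(0,1)$. With suitable constants $c$ and $C$, define $\eta_-$ and $\eta_+$ by*

| Type | $L\eta_-$ | $L\eta_+$ |
|---|---|---|
| I | $c$ | $C$ |
| II | $c\,\kappa^{-1/4}$ | $C\kappa^{-1/4}$ |
| III | $(1-\varepsilon)\dfrac{8}{W\sqrt\kappa}$ | $(1+\varepsilon)\dfrac{8}{W\sqrt\kappa}$ |

*The following hold for all sufficiently large $\kappa$.*

*(a) If $\eta\le\eta_-$, then under Assumptions 1–2,*
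$$\|\mathbf w_t-\mathbf w^*\|^2\le C\kappa\,(1-c\eta\mu)^t\,\|\mathbf w_0-\mathbf w^*\|^2.\tag{5}$$

*(b) For every $\eta\ge\eta_+$, there is an instance satisfying Assumptions 1–2 on which the iterates fail to converge to $\mathbf w^*$ from a nonempty open set of starting points. It has two clients, two global parameters and one local parameter per client. For Types II and III with $\eta\le2/L$, these iterates converge to a fixed point other than $\mathbf w^*$.*

**Corollary 1 (Round complexity).** *Fix a schedule, let $\kappa$ be sufficiently large, and let $0<\delta\le1/\kappa$. Let $T$ be the least number of rounds for which some constant step size guarantees $\|\mathbf w_T-\mathbf w^*\|\le\delta\|\mathbf w_0-\mathbf w^*\|$ on all instances satisfying Assumptions 1–2. Then*
$$T=\Theta\big(\kappa^{q}\log(1/\delta)\big),\qquad q=1,\ \tfrac54,\ \tfrac32\quad\text{for Types I, II, III}.$$

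A quadratic loss has the same curvature throughout the round, so early and late adaptation can cancel.

**Theorem 2 (Quadratic losses).** *Fix a schedule and $\varepsilon\in(0,1)$. Consider quadratic losses satisfying Assumptions 1–2, with $\kappa$ sufficiently large.*

*(a) If $\gamma\neq0$, then (5) holds for $\eta\le(1-\varepsilon)\,16/(|\gamma|L\sqrt\kappa)$. If $\gamma=0$, it holds for $\eta\le c\kappa^{-1/4}/L$.*

*(b) If $\gamma\ne0$, then for every $\eta\ge(1+\varepsilon)\,16/(|\gamma|L\sqrt\kappa)$, some two-client instance diverges exponentially from almost every starting point.*

Below the Type III threshold, disagreement between the clients causes only a proportional error.

**Corollary 2 (Heterogeneous optima).** *Fix a Type III schedule. Suppose Assumption 1 holds, $\kappa$ is sufficiently large and $\eta\le\eta_-$. With $\zeta^2=\sum_kp_k|\nabla F_k(w^{*k})|^2$,*
$$\|\mathbf w_t-\mathbf w^*\|\le C(1-c\eta\mu)^t\|\mathbf w_0-\mathbf w^*\|+C\eta\kappa\zeta .$$

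**Remark 1.** The convergence theorem in [2] assumes uniformly bounded gradients, which excludes strongly convex losses on the whole space, so the two settings are disjoint. The experiments in [2] train neural networks with Adam, and our results make no claim about them.

## V. Comparison of Schedules

### A. HFL-LA and Alternating Updates

For HFL-LA, $\pi_g$ is uniform on $\{0,\dots,E-1\}$ and $\pi_l=(E_l\delta_0+E\pi_g)/(E+E_l)$. Therefore
$$W=|\gamma|=\frac{E_l(E-1)}{2(E+E_l)}.$$
For FedAlt, $\pi_l=\delta_0$, so $W=|\gamma|=(E-1)/2$ whatever the number and size of the local-only steps. Table I lists the consequences of Theorem 1 and Corollary 1. For quadratic losses, its first two thresholds double.

**TABLE I.** Fixed schedules with $E\ge2$, $E_l\ge1$ and $\beta>0$, under Assumptions 1–2, as $\kappa\to\infty$.

| Method | Schedule | Type | Threshold for $\eta L$ | Order of $T/\log(1/\delta)$ |
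|---|---|---|---|---|
| HFL-LA [2] | $(0,1)^{E_l}(1,1)^E$ | III | $\sim\dfrac{16(E+E_l)}{E_l(E-1)\sqrt\kappa}$ | $\kappa^{3/2}$ |
| FedAlt [9] | $(0,\beta)^{E_l}(1,0)^E$ | III | $\sim\dfrac{16}{(E-1)\sqrt\kappa}$ | $\kappa^{3/2}$ |
| Spread adaptation | $[(0,E_l/E)(1,1)]^E$ | II | $\Theta(\kappa^{-1/4})$ | $\kappa^{5/4}$ |
| Merged adaptation | $(1,1+E_l/E)^E$ | I | $\Theta(1)$ | $\kappa$ |
| One joint step | $(0,1)^{E_l}(1,1)$ | I | $\Theta(1)$ | $\kappa$ |

The spread and merged schedules give each sub-model the same total step length as HFL-LA. Their advantage comes from timing alone. The last row shows that adding a second joint step to HFL-LA worsens its complexity by a factor of order $\sqrt\kappa$.

### B. Reordering the Steps of HFL-LA

Suppose we may only permute the steps of HFL-LA, with $E\ge2$ and $E_l\ge1$. No permutation has Type I. The condition $\pi_l=\pi_g$ requires exactly $E_l/E$ local-only steps before each joint step. The best exponent is therefore $5/4$ if $E$ divides $E_l$, and $3/2$ otherwise. For the values $E_l=500$ and $E=1500$ used in [2], every permutation has exponent $3/2$.

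For odd $E\ge3$, moving the whole adaptation phase to just before the middle joint step gives $\gamma=0$ but $W>0$. Step sizes of order $\kappa^{-1/4}/L$ then work for quadratics, while general losses still require order $\kappa^{-1/2}/L$. An analysis restricted to quadratics would overrate this schedule.

## VI. Conclusion

For strongly convex clients with a common optimum, exact gradients and full participation, the timing of a fixed adaptation schedule decides whether the worst-case round complexity scales as $\kappa$, $\kappa^{5/4}$ or $\kappa^{3/2}$. A schedule with several global steps attains the best order only if the ratio of its local and global learning rates is constant throughout the round. The sharp constant for Type II, and the effects of gradient noise and partial participation, remain open.

## Appendix

### A. Conventions

Dividing the losses by $L$ and multiplying $\eta$ by $L$, we take $L=1$ and $\mu=1/\kappa\le1/2$. Under Assumption 2, we translate so that every $F_k$ has minimum value $0$ at $0$. Then $|y|\le|w|$.

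For $\eta\le c$, induction using $|y_{i+1}-y_i|\le|w_{i+1}-w_i|\le C\eta|y_i|$ gives
$$|w_i-w|+|y_i-y|+|\xi-y|\le C\eta|y|.\tag{6}$$
Consequently,
$$|Qy_i|\le CR,\qquad |D_iy_i-\alpha_iy|\le CR.\tag{7}$$
For any scalars or vectors $z_i$, summation by parts gives
$$\sum_i(\hat\beta_i-\hat\alpha_i)z_i=\sum_{j<n}\Delta_j(z_{j+1}-z_j).\tag{8}$$

Bold letters denote tuples over clients, with the $p_k$-weighted inner product. Let $\Pi$ replace the global parts of a tuple by their weighted average. It is an orthogonal projection, commutes with $P$ and $Q$, and satisfies $Q\Pi=Q$. With $D=aP+bQ$, one round is
$$\mathbf w^+=\mathbf w-\eta D\Pi\boldsymbol\xi,\qquad\text{where }\Pi\mathbf w=\mathbf w.\tag{9}$$

### B. Proof of Lemma 1

Apply (2) to $w_i$ and $0$. By (6) and $|y|\le|w|$,
$$\langle w,y_i\rangle\ge\frac{\mu|w_i|^2+|y_i|^2}{1+\mu}-C\eta|y|^2\ge(1-\mu-C\eta)\Psi\ge0.\tag{10}$$

Let $U=Q-P$, which is an isometry. Let $\nu_i=(\hat\alpha_i+\hat\beta_i)/2$. These weights are positive and sum to one. By (8),
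$$\langle w,\xi\rangle=\sum_i\nu_i\langle w,y_i\rangle+\frac12\sum_{j<n}\Delta_j\langle Uw,y_{j+1}-y_j\rangle.\tag{11}$$

Put $d_j=w_{j+1}-w_j=-\eta D_jy_j$. The loss is also convex, so (2) holds with $\mu=0$. Together with (7), this gives
$$\big|y_{j+1}-y_j-\tfrac12d_j\big|\le\tfrac12|d_j|\le\tfrac12\eta\alpha_j|y|+C\eta R.$$
Moreover,
$$\langle Uw,d_j\rangle=\eta\alpha_j\langle w,y_j\rangle-\eta(\alpha_j+\beta_j)\langle w,Qy_j\rangle.$$
Combining the last two displays with (7),
$$|\langle Uw,y_{j+1}-y_j\rangle|\le\tfrac12\eta\alpha_j|w||y|+C\eta\langle w,y_j\rangle+C\eta|w|R.$$
Insert this in (11) and use (4):
$$\langle w,\xi\rangle\ge\sum_i(\nu_i-C\eta)\langle w,y_i\rangle-\tfrac14\eta W|w||y|-C\eta|w|R.$$
For small $\eta$ the coefficients $\nu_i-C\eta$ are positive. The lemma follows from (10) and $|w||y|\le\Psi/(2\sqrt\mu)$. ∎

### C. Proof of Theorem 1(a)

Let $\Phi=\frac12\langle\mathbf w,D^{-1}\mathbf w\rangle$ and $\bar\Psi=\mu\|\mathbf w\|^2+\|\mathbf y\|^2$. By (9) and (6),
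$$\Phi^+\le\Phi-\eta\langle\mathbf w,\boldsymbol\xi\rangle+C\eta^2\|\mathbf y\|^2.\tag{12}$$
Smoothness gives $F^+\le F-\eta\langle\Pi\mathbf y,D\Pi\boldsymbol\xi\rangle+\frac12\eta^2\|D\Pi\boldsymbol\xi\|^2$. Write $\boldsymbol\xi=\mathbf y+(\boldsymbol\xi-\mathbf y)$ and apply Young's inequality. For $\eta\le c$, we obtain
$$F^+\le F-c_1\eta\|\Pi\mathbf y\|^2+C\eta\|\boldsymbol\xi-\mathbf y\|^2.\tag{13}$$
The next lemma uses this descent to absorb the remainder $R$.

**Lemma 2.** *Fix $\sigma,C_0>0$, and suppose that $\langle w,\xi\rangle\ge\sigma\Psi-C_0\eta|w|R$ for every client and every $w$. If $\eta\le c\mu^{1/4}$, there is $M\in[0,C\eta^2/\mu]$ such that $V=\Phi+MF$ satisfies $V^+\le(1-c\eta\mu)V$. In particular, (5) holds. Here the constants may also depend on $\sigma$ and $C_0$.*

*Proof.* Young's inequality gives
$$C_0\eta|w|R\le\frac\sigma2\mu|w|^2+\frac{C\eta^2}{\mu}\big(|Qy|^2+\eta^2|y|^2\big).$$
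Since $\|Q\mathbf y\|\le\|\Pi\mathbf y\|$, inequality (12) becomes
$$\Phi^+\le\Phi-\frac\sigma2\eta\bar\Psi+\frac{C_1\eta^3}{\mu}\|\Pi\mathbf y\|^2+C\eta\Big(\eta+\frac{\eta^4}\mu\Big)\|\mathbf y\|^2.$$
Add (13), multiplied by $M=C_1\eta^2/(c_1\mu)$. The terms in $\|\Pi\mathbf y\|^2$ cancel. By (6) and $\eta\le c\mu^{1/4}$,
$$V^+\le V-\frac\sigma2\eta\bar\Psi+C\eta\Big(\eta+\frac{\eta^4}\mu\Big)\|\mathbf y\|^2\le V-\frac\sigma4\eta\bar\Psi.$$

We have $\Phi\le C\bar\Psi/\mu$. Convexity gives $F\le\langle\mathbf w,\mathbf y\rangle\le\bar\Psi/(2\sqrt\mu)$, and $M\le C/\sqrt\mu$. Thus $V\le C\bar\Psi/\mu$, which proves the contraction. Finally, $c\|\mathbf w\|^2\le V\le C\kappa\|\mathbf w\|^2$ gives (5). ∎

*Types II and III.* For large $\kappa$ and $\eta\le\eta_-$, Lemma 1 supplies the hypothesis of Lemma 2, with $\sigma=1/4$ for Type II and $\sigma=\varepsilon/2$ for Type III. The condition $\eta\le c\mu^{1/4}$ holds by the choice of $\eta_-$ for Type II, and for large $\kappa$ for Type III.

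*Type I with $\hat\alpha_i=\hat\beta_i$.* Here $\xi=\sum_i\hat\alpha_iy_i$, so (10) gives $\langle w,\xi\rangle\ge\Psi/4$ for $\eta\le c$. By (12), $\Phi^+\le\Phi-\eta\bar\Psi/8\le(1-c\eta\mu)\Phi$.

*Type I with $\alpha_1=\dots=\alpha_{n-1}=0$.* Here $|y_{i+1}-y_i|\le\eta\beta_i|Qy_i|$ for $i<n$. Therefore $\|\boldsymbol\xi-\mathbf y\|\le C\eta\|Q\mathbf y\|\le C\eta\|\Pi\mathbf y\|$, and (13) gives $F^+\le F-c\eta\|\Pi\mathbf y\|^2$. On the range of $\Pi$, the function $F$ is $\mu$-strongly convex with gradient $\Pi\mathbf y$, so $\|\Pi\mathbf y\|^2\ge2\mu F$. Now (5) follows from $\mu\|\mathbf w\|^2\le2F\le\|\mathbf w\|^2$. ∎

### D. Proof of Theorem 1(b)

We prescribe the gradients along one round and then interpolate a loss.

Call a maximal run of steps with equal time $A_i$ a *block*. Every step of a block, except possibly its last, is local-only. Fix the following data independently of $\eta$:

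- a number $\lambda>1$;
- a function $G$ on the times, with $|G(s)-G(s')|<|s-s'|/\sqrt8$ for $s\ne s'$;
- numbers $h_i\in(0,1/4]$ that are constant on each block.

Constants in this subsection may depend on these data. Let $i_0$ denote the first index of the block containing $i$, and set
$$\rho_i=\prod_{j=i_0}^{i-1}(1-\eta h_i\beta_j),\qquad \bar G=\frac{\sum_i\beta_i\rho_iG(A_i)}{\sum_i\beta_i\rho_i},$$
$$g_i=\eta\rho_i\big(G(A_i)-\bar G\big),\qquad m=\sum_i\hat\alpha_ig_i.$$
Then $g_i$ and $m$ are $O(\eta)$, and
$$\sum_i\beta_ig_i=0,\qquad\sum_i\alpha_i(m-g_i)=0.\tag{14}$$

**Lemma 3.** *If $\eta$ is sufficiently small and $m>0$, there are two 1-smooth losses on $\mathbb R^2\times\mathbb R$, both minimized at $0$ and strongly convex with modulus*
$$\mu_\eta=\frac{m^2}{8\lambda^2},$$
*whose round map with equal weights has an attracting fixed point other than $0$.*

*Proof.* Write $\mu=\mu_\eta=O(\eta^2)$ and $r=1/\sqrt{2\mu}$, so that $rm=2\lambda$. Use coordinates $w=(x,z,v)$, with $x,z$ global and $v$ local. Starting from $w_1=(0,r,r)$, define
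$$y_i=\big(1+\tfrac12x_i,\ m-g_i,\ g_i\big),\qquad w_{i+1}=w_i-\eta D_iy_i,$$
$$f_i=\lambda+x_i+\frac{x_i^2}{4}+\frac{g_i^2-g_{i_0}^2}{2h_i}.$$
By (14), $z_{n+1}=v_{n+1}=r$. Also,
$$x_i=-\eta A_i+O(\eta^2),\qquad z_i=r+O(\eta^2),\qquad v_i=r+O(\eta^2),$$
and the last term of $f_i$ is $O(\eta^3)$. Adjoin the triple $(0,0,0)$ to the triples $(w_i,y_i,f_i)$, $i\le n$. We claim that (1) is strict for any two distinct triples when $\eta$ is small.

*Two steps in one block.* The coordinates $x$ and $z$ agree. With $d=v_i-v_j$, the definition of $\rho_i$ gives $g_i-g_j=h_id$. If $d=0$, the triples coincide. Otherwise the left side of (1) is $h_id^2/2$, and the right side is at most
$$\frac{(2h_i^2+\mu)d^2}{2(1-\mu)}.$$
This is smaller because $2h_i^2\le h_i/2$ and $\mu\to0$.

*Two steps in different blocks.* Put $\ell=|A_i-A_j|>0$. The left and right sides are, respectively,
$$\frac{\eta^2\ell^2}{4}+O(\eta^3)\qquad\text{and}\qquad\eta^2\Big(\frac{\ell^2}{8}+\big(G(A_i)-G(A_j)\big)^2\Big)+O(\eta^3).$$
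The condition on $G$ gives strict inequality.

*A step and the origin.* As $\eta\to0$,
$$|y_i|^2\to1,\qquad\mu|w_i|^2\to1,\qquad\langle y_i,w_i\rangle=2\lambda+O(\eta).$$
The right side tends to $1$. The two possible left sides, $f_i$ and $\langle y_i,w_i\rangle-f_i$, both tend to $\lambda>1$. This proves the claim.

Now fix $\eta$. Replace each nonzero triple by all point–gradient–value triples of the quadratic
$$q_i(w)=f_i+\langle y_i,w-w_i\rangle+\tfrac14|w-w_i|^2$$
over a small ball around $w_i$. Condition (1) holds within each ball, since $q_i$ has Hessian $I/2$. It holds for all other pairs by strictness and continuity.

Apply the interpolation theorem to increasing finite subsets that contain the origin and have dense union. The interpolants have value and gradient zero at $0$, and their gradients are 1-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$. The limit $F_1$ is 1-smooth and $\mu$-strongly convex, is minimized at $0$, and equals $q_i$ near $w_i$.

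Set $F_2(x,z,v)=F_1(-x,z,v)$. From $(0,r,r)$, the two clients finish at $(\pm x_{n+1},r,r)$, so averaging restores the starting state. Near this state, every Hessian met during the round is $I/2$. A round therefore multiplies global perturbations by $\prod_i(1-\eta\alpha_i/2)$ and local perturbations by $\prod_i(1-\eta\beta_i/2)$. Both factors lie in $(0,1)$, so the fixed point attracts. ∎

*Data for Type III.* Choose $\lambda>1$ with $\lambda^2<1+\varepsilon$. Define $G$ by $G(0)=0$ and
$$G(A_{j+1})-G(A_j)=-\frac{\alpha_j\operatorname{sgn}\Delta_j}{\sqrt8\,\lambda}.$$
By (14), $m=-\sum_i(\hat\beta_i-\hat\alpha_i)g_i$. Equations (8) and (4) then give $m=\eta W/(\sqrt8\lambda)+O(\eta^2)$. For all small $\eta$, we have $m>0$ and
$$\sqrt{\mu_\eta}=\frac{\eta W}{8\lambda^2}+O(\eta^2)\ge\frac{\eta W}{8(1+\varepsilon)}.\tag{15}$$

*Data for Type II.* Since $W=0$, we have $\Delta_j=0$ whenever $\alpha_j>0$, and also $\Delta_0=0$. A local-only step $j$ therefore has
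$$\Delta_j=-\sum_{i=j_0}^{j}\hat\beta_i<0.$$
As $\Delta_n=0$, the last step is not local-only. Thus every block ends in a step with $\alpha_j>0$ and has positive mass under $\pi_l=\pi_g$. Because the schedule is not of Type I, there are at least two blocks and at least one local-only step.

For a local-only step, $g_{j+1}-g_j=-\eta h_j\beta_jg_j$. By (14) and (8),
$$m=\eta^2\sum_{j:\,\alpha_j=0}h_j\beta_j|\Delta_j|\Big(\int G\,d\pi_l-G(A_j)\Big)+O(\eta^3).$$
Pick a block containing a local-only step. Let $G$ be a small negative constant on it and zero elsewhere. The terms from this block are positive, since its mass is less than one. Take $h_j=1/4$ on this block, and take $h_j$ so small elsewhere that the whole sum is positive. With $\lambda=2$, for all small $\eta$ we obtain $m>0$ and
$$\mu_\eta\ge c\eta^4.\tag{16}$$

*All step sizes above the threshold.* Choose $\eta_1>2$ such that $|\prod_i(1-\eta\alpha_i)|>1$ for all $\eta\ge\eta_1$. For these step sizes, the losses $F_1=F_2=|w|^2/2$ give exponential divergence whenever the initial global part is nonzero. This settles Type I, with $\eta_+=\eta_1$.

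For Types II and III, let $\eta_0<\eta_1$ be such that Lemma 3 and the relevant bound, (15) or (16), hold for $\eta\le\eta_0$. Two ranges remain.

- If $\eta_+\le\eta\le\eta_0$, then $\mu_\eta\ge1/\kappa$, and Lemma 3 gives the required instance.
- If $\eta_0<\eta<\eta_1$, multiply the losses built for $\eta_0$ by $\eta_0/\eta$. The iterates are unchanged. The new losses are 1-smooth, with strong convexity modulus at least $\mu_{\eta_0}\eta_0/\eta_1$. This exceeds $1/\kappa$ for large $\kappa$. ∎

### E. Proof of Theorem 2

Let $F_k(w)=\frac12\langle w,Hw\rangle$ with $\mu I\preceq H\preceq I$. Then $\langle w,y\rangle\ge\max(\mu|w|^2,|y|^2)\ge\Psi/2$. By (6),
$$\langle w,y_i\rangle=\langle y,w_i\rangle=(1+O(\eta))\langle w,y\rangle.$$
By (7), $y_{j+1}-y_j=-\eta\alpha_jHy+O(\eta R)$. Substitute these into
$$\xi=\sum_i\hat\alpha_iy_i+Q\sum_{j<n}\Delta_j(y_{j+1}-y_j).$$
Since $|Qy|\le R$, we may replace $H$ by $H-\frac34I$ in the resulting second term. This yields
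$$\langle w,\xi\rangle=(1+O(\eta))\langle w,y\rangle-\eta\gamma\big\langle Qw,(H-\tfrac34I)y\big\rangle+O(\eta|w|R).\tag{17}$$

**(a)** For $h\in[\mu,1]$,
$$\mu/h+h(4h-3)^2\le1+16\mu.\tag{18}$$
If $h\ge1/16$, this follows from $1-h(4h-3)^2=(1-h)(4h-1)^2$. On $[\mu,1/16]$, the left side is at most $\mu/h+9h$. This function is convex and is at most $1+16\mu$ at both endpoints.

Write $Q=(I+U)/2$ and apply (18) to the eigenvalues of $H$:
$$\begin{aligned}
\big|\langle Qw,(H-\tfrac34I)y\rangle\big|
&\le\tfrac38\langle w,y\rangle+\tfrac18|w|\,|(4H-3I)y|\\
&\le\tfrac38\langle w,y\rangle+\frac{\mu|w|^2+|(4H-3I)Hw|^2}{16\sqrt\mu}\\
&\le\Big(\frac38+\frac{1+16\mu}{16\sqrt\mu}\Big)\langle w,y\rangle.
\end{aligned}$$
Hence
$$\langle w,\xi\rangle\ge\Big(1-C\eta-\frac{\eta|\gamma|}{16\sqrt\mu}\Big)\langle w,y\rangle-C\eta|w|R.$$
In both cases of (a), the bracket is bounded below by a positive constant, and Lemma 2 applies.

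**(b)** Put $\tau=16(1+\varepsilon)/|\gamma|$. We first construct an instance with $\mu=\mu_\eta=(\eta/\tau)^2$ for every small $\eta$.

Let the first two coordinates of $\mathbb R^3$ be global. Let $e_1,e_2,e_3$ be the standard basis, put $e_\pm=(0,1,\pm1)/\sqrt2$, and take
$$H=\frac14\begin{pmatrix}3&1&1\\1&1&1\\1&1&1\end{pmatrix}+\mu\,e_-e_-^{\mathsf T}.$$
Its eigenvalues are $\mu$, $1/4$ and $1$. We have $He_-=\mu e_-$ and $\langle e_1,H^{-1}e_1\rangle=2$.

By (6), $\xi=Ky$ for a matrix $K=I+O(\eta)$. Put $s=-\sqrt2\operatorname{sgn}\gamma$ and
$$y=e_1+s\sqrt\mu\,e_-+\theta e_+,\qquad w=H^{-1}y.$$
Choose $\theta$ so that $Q\xi=0$. This is possible with $\theta=O(\eta)$, because the third coordinate of $Ke_+$ is $1/\sqrt2+O(\eta)$. As $\eta\to0$,
$$\langle w,y\rangle\to s^2+2=4,\qquad\eta w\to\tau se_-,\qquad R\to0,$$
and the third coordinate of $(H-\frac34I)y$ tends to $1/4$. By (17),
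$$\langle w,\xi\rangle\to4-\tau|\gamma|/4=-4\varepsilon.$$
For small $\eta$, we therefore have $Q\xi=0$ and $\langle Pw,\xi\rangle<0$. Let $u=Pw/|Pw|$.

Give client 1 the Hessian $H$ and client 2 the Hessian $SHS$, with equal weights, where $S$ is the reflection in the plane spanned by $u$ and $e_3$. The states in which both clients hold the same vector of this plane form an invariant subspace. In the basis $(u,e_3)$, the round map on it is
$$I-\eta\operatorname{diag}(a,b)X,$$
where $X$ is the compression of $KH$ to the plane.

The coordinate vector $\omega$ of $w$ satisfies $(X\omega)_2=0$ and $\omega_1(X\omega)_1<0$. Also $X_{22}\to1/4$. Eliminating $\omega_2$ gives $\omega_1^2\det X/X_{22}<0$, so $\det X<0$. Thus $\operatorname{diag}(a,b)X$ has a negative eigenvalue, and the linear round map has an eigenvalue greater than one. Its iterates grow exponentially from every starting point outside a hyperplane.

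Finally, $\eta\ge\tau/\sqrt\kappa$ is equivalent to $\mu_\eta\ge1/\kappa$. The rescaling argument at the end of Appendix D preserves quadratic losses and covers all remaining step sizes. ∎

### F. Proofs of the Corollaries

*Corollary 1.* The upper bound is (5) with $\eta=\eta_-$, since $\log\kappa\le\log(1/\delta)$.

For the lower bound, no $\eta\ge\eta_+$ can provide the guarantee, because Appendix D gives a starting point whose error never decreases. If $\eta<\eta_+$, take $F_k=\mu|w|^2/2$ and start with zero local error. Each round multiplies the error by $\prod_i(1-\eta\mu\alpha_i)\ge1-a\eta_+\mu$. Hence $T\ge c\log(1/\delta)/(\eta_+\mu)$. ∎

*Corollary 2.* Let $z^k=\nabla F_k(w^{*k})$. Optimality gives $\Pi\mathbf z=0$, and $\|\mathbf z\|=\zeta$. The tilted losses $\tilde F_k=F_k-\langle z^k,\cdot\rangle$ satisfy Assumptions 1–2 with minimizer $\mathbf w^*$.

Run (3) on $F_k$ and $\tilde F_k$ from the same point. By induction, the iterates differ by $O(\eta|z^k|)$, so $\xi=\tilde\xi+z^k+O(\eta|z^k|)$. By (9) and $\Pi\mathbf z=0$, the two round maps differ by at most $C\eta^2\zeta$.

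Let $V=\Phi+M\tilde F$ be the function of Lemma 2 for the tilted losses, normalized as in Appendix A. Since $\eta\le\eta_-$, we have $M\le C$, so $\sqrt V$ is comparable to $\|\mathbf w-\mathbf w^*\|$. It is also $C$-Lipschitz, because $\sqrt\Phi$ is a norm and $\|\nabla\tilde F\|^2\le2\tilde F$. The original iteration therefore satisfies
$$\sqrt{V(\mathbf w_{t+1})}\le(1-c\eta\mu)\sqrt{V(\mathbf w_t)}+C\eta^2\zeta.$$
Summing the geometric series proves the claim. ∎
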